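# A short proof of strong convergence of inertial extragradient algorithms for variational inequalities and fixed-point problems under a relaxation condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kumam, ur Rehman and Kumam stated that their inertial subgradient extragradient and Tseng algorithms converge strongly to the minimum-norm common solution of a monotone Lipschitz variational inequality and a fixed-point problem for a $\rho$-demicontractive mapping $\mathcal M$ with $I-\mathcal M$ demiclosed at zero. We give one short, self-contained proof for both algorithms. It needs no preliminary bound on the iterates and no auxiliary lemma on real sequences. We assume that the anchoring parameters $\varsigma_k$ and the relaxation parameters $\sigma_k$ satisfy $\varsigma_k=o(\tau_k)$, where $\tau_k=\sigma_k(1-\rho-\sigma_k)$. This is weaker than the condition $\liminf\tau_k>0$, which the original proof uses without stating it. Some condition is unavoidable: whenever $\tau_k=O(\varsigma_k)$, the printed statement fails in $\mathbb R^3$.

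**MSC:** 47H05; 47H09; 47J20; 47J25; 65K15

**Keywords:** Variational inequality; Demicontractive mapping; Extragradient method; Minimum-norm solution; Strong convergence

## 1 Introduction

Common solution problems arise when an equilibrium must also satisfy a constraint given as a fixed-point equation. Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal N,\mathcal M:\mathcal E\to\mathcal E$. The first of our two problems is the variational inequality

$$\text{find } \varpi^*\in\mathcal D \text{ with } \langle\mathcal N(\varpi^*),y-\varpi^*\rangle\ge0\quad\forall y\in\mathcal D, \tag{VIP}$$

whose solutions form the set $\mathrm{VI}(\mathcal D,\mathcal N)$. Korpelevich's extragradient method [6] projects onto $\mathcal D$ twice per step. Two variants keep the first projection $r_k=P_{\mathcal D}(s_k-\hbar\mathcal N(s_k))$ and replace the second. Censor, Gibali and Reich [3] use a half-space $\mathcal E_k\supset\mathcal D$, and Tseng [12] uses an explicit correction:

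$$s_{k+1}=P_{\mathcal E_k}\big(s_k-\hbar\mathcal N(r_k)\big),\qquad\text{respectively}\qquad s_{k+1}=r_k+\hbar\big[\mathcal N(s_k)-\mathcal N(r_k)\big].$$

The second problem is

$$\text{find } \varpi^*\in\mathcal E \text{ with } \mathcal M(\varpi^*)=\varpi^*, \tag{FP}$$

whose solutions form the set $\mathrm{Fix}(\mathcal M)$. A standard way to obtain norm convergence, due to Halpern [5], is to pull the iterates slightly towards an anchor point.

Following work such as that of Tan, Fan and Qin [11], Kumam, ur Rehman and Kumam [7] combined these steps with inertia and adaptive step sizes, taking the origin as the anchor. Their main result [7, Theorems 3.7 and 3.8] is strong convergence to the common solution of least norm. For each algorithm, the proof derives a descent estimate, bounds the iterates, establishes two further recursions, and applies a lemma of Saejung and Yotkaew [9].

Other proofs of such results combine Xu's lemma [15] with Maingé's two-case argument [8]. The shortest route known to us avoids the two cases by moving the residual, divided by the anchoring parameter, into the error term of Xu's lemma. It still needs that lemma and a prior bound on the iterates. More recently, Barros et al. [1, Lemma 3.1] gave a related scalar lemma for Halpern's iteration in $\mathbb R^n$. Chen [4] obtained short residual estimates for anchored methods, but for nonexpansive mappings and unconstrained monotone equations. This suggests a question:

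> *Can both convergence theorems be read off from one inequality, without first bounding the iterates and without a lemma on real sequences?*

We show that they can. Both extragradient steps have the same two elementary properties, so a single argument covers them. We then examine only the indices at which the squared distance to the solution fails to drop by a small multiple of the anchoring parameter. At these indices, inequality (3.7) below gives boundedness, vanishing residuals and closeness to the solution. At all other indices the distance decreases.

The statement in [7] needs one correction. It allows arbitrary $\sigma_k\in(0,1-\rho)$, and in that generality it is false (Example 4.1). The steps from (3.40) to (3.41) and from (3.67) to (3.68) in [7] require $\liminf\sigma_k(1-\rho-\sigma_k)>0$. We prove the full conclusion under the weaker condition (C) below and add no other hypothesis. The weak continuity of $\mathcal N$ assumed in [7] is not needed.

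Several ingredients are borrowed. The identity behind (3.5) is the one used in the hybrid proximal extragradient framework of Solodov and Svaiter [10]. The passage from weak cluster points to a norm estimate goes back to Browder [2], and looking back to the last exceptional index is Maingé's device [8]. Dividing the residual by the anchoring parameter is the known idea mentioned above, whose first source we cannot identify. Our contribution is the arrangement that makes the remaining machinery unnecessary.

Section 2 recalls standard facts, Sect. 3 contains the algorithms and the proof, and Sect. 4 gives the counterexample.

## 2 Preliminaries

Bounded sequences in $\mathcal E$ have weakly convergent subsequences, and closed convex sets are weakly closed. The metric projection onto a nonempty closed convex set $C$ has the following standard properties:

(P1) $r=P_C(s)$ if and only if $r\in C$ and $\langle s-r,y-r\rangle\le0$ for all $y\in C$;

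(P2) $\|P_C(s)-P_C(s')\|^2\le\langle s-s',P_C(s)-P_C(s')\rangle$;

(P3) if $C=\{y:\langle n,y-r\rangle\le0\}$, then $P_C(s)=s-\lambda n$ for some $\lambda\ge0$.

**Definition 2.1** Let $\mathrm{Fix}(\mathcal M)\neq\emptyset$ and $0\le\rho<1$. The mapping $\mathcal M$ is *$\rho$-demicontractive* if $\|\mathcal M(s)-y\|^2\le\|s-y\|^2+\rho\|\mathcal M(s)-s\|^2$ for all $s\in\mathcal E$ and $y\in\mathrm{Fix}(\mathcal M)$. After expanding the square, this reads

$$2\langle\mathcal M(s)-s,s-y\rangle\le-(1-\rho)\|\mathcal M(s)-s\|^2. \tag{2.1}$$

The mapping $I-\mathcal M$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-\mathcal M(x_k)\to0$ imply $\mathcal M(x)=x$.

The next lemma is classical, and its first part is known as Minty's lemma.

**Lemma 2.2** *Let $\mathcal N$ be continuous and monotone, that is, $\langle\mathcal N(x)-\mathcal N(y),x-y\rangle\ge0$ for all $x,y$. Let $\mathcal M$ be $\rho$-demicontractive. Then*

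$$\mathrm{VI}(\mathcal D,\mathcal N)=\{x\in\mathcal D:\langle\mathcal N(y),y-x\rangle\ge0\ \ \forall y\in\mathcal D\}, \tag{2.2}$$

*and both $\mathrm{VI}(\mathcal D,\mathcal N)$ and $\mathrm{Fix}(\mathcal M)$ are closed and convex.*

*Proof* Monotonicity gives the inclusion $\subset$. For the converse, replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$. Next, $\mathrm{Fix}(\mathcal M)$ is exactly the set of $y$ satisfying (2.1) for all $s$, as the choice $s=y$ shows. Thus both sets are intersections of closed convex sets. □

## 3 Main results

We work under the following conditions:

($\mathcal N$1) $\Omega:=\mathrm{VI}(\mathcal D,\mathcal N)\cap\mathrm{Fix}(\mathcal M)\ne\emptyset$;

($\mathcal N$2) $\mathcal N$ is monotone;

($\mathcal N$3) $\mathcal N$ is Lipschitz continuous with some constant $L>0$;

($\mathcal N$4) $\mathcal M$ is $\rho$-demicontractive and $I-\mathcal M$ is demiclosed at zero.

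In the step-size rules, a quotient whose denominator is not positive is read as $+\infty$.

**Algorithm A** (Inertial subgradient extragradient method [7, Algorithm 2])

**STEP 0:** Fix $s_0,s_1\in\mathcal E$, $\mu\in(0,1)$ and $\hbar_1>0$. Fix sequences $\sigma_k\in(0,1-\rho)$, $\varsigma_k\in(0,1)$ and $b_k,\chi_k\ge0$ with

$$\varsigma_k\to0,\qquad\sum\varsigma_k=\infty,\qquad\chi_k/\varsigma_k\to0,\qquad\sum b_k<\infty.$$

For $k=1,2,\dots$, perform the following steps.

**STEP 1:** Pick $\ell_k\ge0$ with $\ell_k\|s_k-s_{k-1}\|\le\chi_k$, and put
$$q_k=(1-\varsigma_k)\big[s_k+\ell_k(s_k-s_{k-1})\big].$$

**STEP 2:** Put $r_k=P_{\mathcal D}(q_k-\hbar_k\mathcal N(q_k))$ and $n_k=q_k-\hbar_k\mathcal N(q_k)-r_k$.

**STEP 3:** Put $p_k=P_{\mathcal E_k}(q_k-\hbar_k\mathcal N(r_k))$, where $\mathcal E_k=\{y:\langle n_k,y-r_k\rangle\le0\}$.

**STEP 4:** Put $s_{k+1}=(1-\sigma_k)p_k+\sigma_k\mathcal M(p_k)$.

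**STEP 5:** Put
$$\hbar_{k+1}=\min\left\{\hbar_k+b_k,\ \frac{\mu(\|q_k-r_k\|^2+\|p_k-r_k\|^2)}{2\langle\mathcal N(q_k)-\mathcal N(r_k),p_k-r_k\rangle}\right\}. \tag{3.1}$$

**Algorithm B** (Inertial Tseng method [7, Algorithm 4])

Proceed as in Algorithm A, with Steps 3 and 5 replaced by

$$p_k=r_k+\hbar_k\big[\mathcal N(q_k)-\mathcal N(r_k)\big],\qquad\hbar_{k+1}=\min\left\{\hbar_k+b_k,\ \frac{\mu\|q_k-r_k\|}{\|\mathcal N(q_k)-\mathcal N(r_k)\|}\right\}. \tag{3.2}$$

In [7] it is also required that $s_0,s_1\in\mathcal D$, $\varsigma_k<1-\rho$ and $\ell_k\le\ell/2$ for some $\ell\in(0,1)$. We need none of these restrictions. We also omit the stopping test $q_k=r_k$, which certifies only (VIP). Every infinite sequence generated by the algorithms of [7] is therefore covered.

**Lemma 3.1** *Assume ($\mathcal N$3). In both algorithms $\inf_k\hbar_k>0$ and*

$$\hbar_k\langle\mathcal N(r_k),r_k-y\rangle\le\langle q_k-p_k,r_k-y\rangle\qquad\forall y\in\mathcal D. \tag{3.3}$$

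*Moreover, there are $\theta\in(0,1)$ and $k_0$ such that*

$$\|p_k-r_k\|^2\le\theta\|q_k-r_k\|^2\qquad\forall k\ge k_0. \tag{3.4}$$

*Proof* By ($\mathcal N$3) and $2ab\le a^2+b^2$, the quotients in (3.1) and (3.2) are at least $\mu/L$. Hence $\hbar_k\ge\min\{\hbar_1,\mu/L\}$. The sequence $\hbar_k-\sum_{i<k}b_i$ is nonincreasing and bounded below, so $\hbar_k$ has a positive limit. Fix $\theta\in(\mu,1)$ and choose $k_0$ with $\mu\hbar_k/\hbar_{k+1}\le\theta$ for $k\ge k_0$.

In both algorithms,
$$q_k-p_k=\hbar_k\mathcal N(r_k)+\lambda_kn_k\quad\text{with }\lambda_k\ge0.$$
For A this is (P3), and for B it holds with $\lambda_k=1$. Since $\langle n_k,r_k-y\rangle\ge0$ for $y\in\mathcal D$ by (P1), we get (3.3).

Let $k\ge k_0$. For B, (3.2) gives $\|p_k-r_k\|\le\theta\|q_k-r_k\|$, which implies (3.4). For A, (P1) shows that $r_k=P_{\mathcal E_k}(q_k-\hbar_k\mathcal N(q_k))$. Then (P2) and (3.1) give
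$$\|p_k-r_k\|^2\le\hbar_k\langle\mathcal N(q_k)-\mathcal N(r_k),p_k-r_k\rangle\le\frac\theta2\big(\|q_k-r_k\|^2+\|p_k-r_k\|^2\big),$$
and (3.4) follows because $\theta/(2-\theta)\le\theta$. □

**Theorem 3.2** *Assume ($\mathcal N$1)–($\mathcal N$4) and*

$$\varsigma_k/\tau_k\to0,\qquad\text{where }\tau_k:=\sigma_k(1-\rho-\sigma_k). \tag{C}$$

*Then the sequence $\{s_k\}$ of Algorithm A or Algorithm B converges strongly to $\varpi^*=P_\Omega(0)$. In particular, this holds if $\liminf\tau_k>0$.*

*Proof* The point $\varpi^*$ exists by Lemma 2.2. Throughout, $k\ge k_0$. Put

$$d_k=\|s_k-\varpi^*\|^2,\qquad\delta_k=(1-\theta)\|q_k-r_k\|^2+\tau_k\|\mathcal M(p_k)-p_k\|^2,\qquad t_k=\frac{\varsigma_k}{1-\varsigma_k}.$$

**Claim 1: $d_{k+1}\le\|q_k-\varpi^*\|^2-\delta_k$.**

By (3.3) and (2.2), $\langle q_k-p_k,r_k-\varpi^*\rangle\ge0$. Expanding both squares about $r_k$ and using (3.4), we get

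$$\begin{aligned}\|q_k-\varpi^*\|^2-\|p_k-\varpi^*\|^2&=\|q_k-r_k\|^2-\|p_k-r_k\|^2+2\langle q_k-p_k,r_k-\varpi^*\rangle\\&\ge(1-\theta)\|q_k-r_k\|^2.\end{aligned}\tag{3.5}$$

Since $s_{k+1}=p_k+\sigma_k(\mathcal M(p_k)-p_k)$, inequality (2.1) gives

$$\|p_k-\varpi^*\|^2-d_{k+1}\ge\tau_k\|\mathcal M(p_k)-p_k\|^2. \tag{3.6}$$

The claim is the sum of (3.5) and (3.6).

**Claim 2: For each $\varepsilon>0$, the set $K=\{k\ge k_0:d_k-d_{k+1}\le2\varepsilon t_k\}$ is infinite, and $\limsup_{k\in K}d_{k+1}\le\varepsilon$.**

If $K$ were finite, $\sum t_k=\infty$ would force $d_k\to-\infty$. So $K$ is infinite.

Step 1 can be written as $s_k=q_k+t_k(q_k-u_k)$, where $u_k=\ell_k(s_k-s_{k-1})/t_k$ and $\|u_k\|\le\chi_k/\varsigma_k\to0$. Therefore
$$d_k\ge\|q_k-\varpi^*\|^2+2t_k\langle q_k-u_k,q_k-\varpi^*\rangle.$$
Subtracting Claim 1 and dividing by $2t_k$, we obtain

$$\|q_k-\varpi^*\|^2+\frac{\delta_k}{2t_k}\le\varepsilon+\langle u_k-\varpi^*,q_k-\varpi^*\rangle\qquad\forall k\in K. \tag{3.7}$$

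The right side grows at most linearly in $\|q_k-\varpi^*\|$. Hence $q_k$ is bounded on $K$, and then so is $\delta_k/t_k$. Since $t_k\to0$ and $t_k/\tau_k\to0$, we have $q_k-r_k\to0$ and $\mathcal M(p_k)-p_k\to0$ along $K$. By (3.4), also $q_k-p_k\to0$ along $K$.

Choose a subsequence of $K$ along which the right side of (3.7) tends to its upper limit and $q_k\rightharpoonup x$. Along it, $r_k\rightharpoonup x$ and $p_k\rightharpoonup x$. Thus $x\in\mathcal D$, and $\mathcal M(x)=x$ by demiclosedness. For $y\in\mathcal D$, monotonicity and (3.3) give

$$\langle\mathcal N(y),x-y\rangle=\lim\langle\mathcal N(y),r_k-y\rangle\le\lim\hbar_k^{-1}\langle q_k-p_k,r_k-y\rangle=0. \tag{3.8}$$

So $x\in\Omega$ by (2.2). The upper limit of the right side of (3.7) is therefore $\varepsilon+\langle-\varpi^*,x-\varpi^*\rangle$, which is at most $\varepsilon$ by (P1). Since $d_{k+1}\le\|q_k-\varpi^*\|^2$, the claim follows.

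**Claim 3: $d_k\to0$.**

Fix $\varepsilon>0$. For large $k$, let $j(k)$ be the largest element of $K$ not exceeding $k$. Then $j(k)\to\infty$. Also $d_{k+1}\le d_{j(k)+1}$, because $d_{i+1}<d_i$ for all $i\ge k_0$ outside $K$. Claim 2 now gives $\limsup d_k\le\varepsilon$, and $\varepsilon$ was arbitrary. □

**Remark 3.3** Theorem 3.2 includes the versions with a constant step $\hbar\in(0,1/L)$ [7, Algorithms 1 and 3]. Take $\hbar_1=\hbar$, $b_k=0$ and $\mu=\hbar L$. The quotients in (3.1) and (3.2) are then at least $\hbar$, so $\hbar_k=\hbar$ for all $k$.

**Remark 3.4** The abstract of [7] mentions pseudomonotone operators, although its theorems concern monotone ones. Theorem 3.2 remains true if ($\mathcal N$2) is replaced by the assumption that $\mathcal N$ is sequentially weakly continuous and pseudomonotone on $\mathcal E$. The latter means that $\langle\mathcal N(x),y-x\rangle\ge0$ implies $\langle\mathcal N(y),y-x\rangle\ge0$.

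Indeed, (2.2) still holds, so only (3.8) needs replacing. We use a perturbation of the kind found in [13]. If $\mathcal N(x)=0$, then $x$ solves (VIP). Otherwise, let $y\in\mathcal D$, $\eta>0$ and $y_\eta=y+\eta\mathcal N(x)$. Along the chosen subsequence, (3.3) and weak continuity give
$$\liminf\langle\mathcal N(r_k),y_\eta-r_k\rangle\ge\eta\|\mathcal N(x)\|^2>0.$$
Hence $\langle\mathcal N(y_\eta),y_\eta-r_k\rangle\ge0$ eventually. Letting $k\to\infty$ and then $\eta\downarrow0$ gives $\langle\mathcal N(y),y-x\rangle\ge0$.

## 4 An illustration

All the experiments in [7] have $\rho=0$ and $\sigma_k$ tending to $1/2$, $1/3$ or $1/5$ in the proposed algorithms, so their parameters satisfy (C). The following example, which plays no part in the proof above, shows that (C) cannot be deleted. Wang [14] observed a related failure for a modified Halpern iteration with degenerating weights.

**Example 4.1** Let $\rho\in[0,1)$, and take any parameters as in Step 0 with $\tau_k=O(\varsigma_k)$. One choice allowed in [7] is $\rho=0$ and $\sigma_k=\varsigma_k=1/(k+1)$. We construct a problem satisfying all the assumptions of [7] on which neither algorithm meets the stopping test or converges to $P_\Omega(0)$.

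For $y=(y',y'')\in\mathbb R^2$, put

$$R(y)=\frac{\|y\|}{\sqrt2}\begin{cases}(1,-1)&\text{if }y''\ge0,\\(1,1)&\text{if }y''<0.\end{cases}$$

Then $\|R(y)\|=\|y\|$, and comparing second coordinates gives $\|y-R(y)\|\ge\|y\|/\sqrt2$. Let $e=(1,0)$ and $\mathcal D=\mathcal E=\mathbb R^2\times\mathbb R$. Write points of $\mathcal E$ as $s=(e-y,\xi)$, and define

$$\mathcal N(s)=(0,\xi),\qquad\mathcal M(s)=s+\frac1{1-\rho}\big(y-R(y),0\big).$$

The operator $\mathcal N$ is linear and monotone, and so it is also Lipschitz and weakly continuous. The lower bound on $\|y-R(y)\|$ shows that $\mathrm{Fix}(\mathcal M)=\{e\}\times\mathbb R$ and that $I-\mathcal M$ is demiclosed at zero. Since $2\langle y-R(y),y\rangle=\|y-R(y)\|^2$, inequality (2.1) holds with equality. Finally, $\Omega=\{(e,0)\}$.

Take $\ell_k=0$ and write $s_k=(e-y_k,\xi_k)$, starting from $s_0=s_1$ with $y_1=e$ and $\xi_1=1$. Here $n_k=0$, so both algorithms give $p_k=q_k-\hbar_k\mathcal N(r_k)$. Thus
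$$\xi_{k+1}=(1-\hbar_k+\hbar_k^2)(1-\varsigma_k)\xi_k\ne0,$$
and $q_k\neq r_k$ for every $k$. With $\gamma_k=\sigma_k/(1-\rho)\in(0,1)$, the other coordinates obey

$$v_k=(1-\varsigma_k)y_k+\varsigma_ke,\qquad y_{k+1}=(1-\gamma_k)v_k+\gamma_kR(v_k).$$

The convex cone $\{y:y'\ge|y''|\}$ contains $e$ and the range of $R$, so it contains every $y_k$. Hence $\langle y_k,e\rangle\ge\|y_k\|/\sqrt2$, and expanding $\|v_k\|^2$ gives
$$\|v_k\|\ge(1-\varsigma_k)\|y_k\|+\varsigma_k/\sqrt2.$$
Choose $c>0$ with $4\gamma_k(1-\gamma_k)=4\tau_k/(1-\rho)^2\le c\varsigma_k$. The triangle inequality gives
$$\|y_{k+1}\|\ge|1-2\gamma_k|\,\|v_k\|\ge(1-2\gamma_k)^2\|v_k\|\ge(1-c\varsigma_k)\|v_k\|.$$
For large $k$ it follows that
$$\|y_{k+1}\|-\|y_k\|\ge\varsigma_k\left[\frac{1-c\varsigma_k}{\sqrt2}-(1+c)\|y_k\|\right].$$
If $y_k\to0$, the bracket would tend to $1/\sqrt2$. Then $\|y_k\|$ would eventually increase strictly, which is a contradiction. So $s_k$ does not converge to $(e,0)$.

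## 5 Conclusion

Under ($\mathcal N$1)–($\mathcal N$4) and (C), strong convergence of all four algorithms of [7] follows from the two properties (3.3) and (3.4) through the single estimate (3.7). This covers every case established by the argument in [7]. If $\tau_k/\varsigma_k$ has a limit in $[0,\infty]$, Theorem 3.2 and Example 4.1 show that (C) is necessary and sufficient for convergence on all admissible problems, starting points and inertial choices. We make no claim when this ratio is unbounded but does not tend to infinity.
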